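\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\title{The Cost of a Coordinate in Adam and Adagrad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the worst-case convergence rate of Adagrad and of Adam without momentum on smooth non-convex objectives with bounded stochastic gradients, when the stability constant is small. The answer is explicit in the step size, the decay rate $\beta_2$, the number of iterations $N$, the dimension $d$, and the sparsity $s$, which is the sum of the frequencies of the coordinates. For dense gradients, the best tuning gives an average squared gradient norm of order $d^{3/4}/\sqrt N$, where previous bounds gave $d/\sqrt N$. For sparse gradients, both methods converge at the rate $s^{3/4}/N^{1/4}$ however large $d$ is. No step size or decay rate improves either result. We also show that the non-vanishing term $\sqrt{1-\beta_2}$ in the usual bound for Adam can be replaced by $(\alpha(1-\beta_2))^{1/3}+(1-\beta_2)$, where $\alpha$ is the step size, and that both new terms are necessary.
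\end{abstract}

\section{Introduction}

Adagrad \citep{duchi11}, RMSProp \citep{rmsprop} and Adam \citep{adam} give each coordinate its own step size. One of the original motivations was sparse data, where the number of features is very large and most of them are rarely observed. For convex problems of this kind, Adagrad is minimax optimal \citep{duchi13}.

For smooth non-convex objectives, \citet{defossez} proved that Adagrad and a suitably tuned Adam converge at the rate $O(d\ln(N)/\sqrt N)$. In their discussion of the factor $d$, they point out that their proof charges about the same amount to every coordinate, even one that contributes almost nothing to the gradient. Part of this charge does not depend on the step size either, so it cannot be tuned away. The bound therefore says nothing about a sparse model with more than $\sqrt N$ features. This leads to the question we study: \emph{how much does a coordinate really cost, given how often it is active?}

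We answer it with matching upper and lower bounds for both methods without momentum. Suppose that coordinate $i$ of the stochastic gradient is non-zero with probability at most $p_i$, and let $s=\sum_i p_i$. Up to logarithms and with unit problem constants, the best rate over all step sizes and decay rates is
\begin{equation}\label{eq:headline}
\min\left\{\frac{s^{1/2}d^{1/4}+d^{1/2}}{\sqrt N},\ \frac{s^{3/4}}{N^{1/4}}\right\}.
\end{equation}
The setting of \citet{defossez} is the case $s=d$. There the exponent of the dimension is $3/4$, strictly between their exponent $1$ and the exponent $1/2$ of SGD. At the other end, with $s$ fixed and $d\to\infty$, the methods still converge, but polynomially more slowly than SGD.

\paragraph{Outline.} Section~\ref{sec:setup} defines the methods and the class of problems, and Section~\ref{sec:related} reviews earlier results. Section~\ref{sec:main} states and discusses the theorems. The upper bounds are proved in Section~\ref{sec:proofs} and the lower bounds in the supplementary material, Section~\ref{app:lower}.

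\section{Setup}\label{sec:setup}

\subsection{Notation}

The objective is $F:\R^d\to\R$ and $\norm{\cdot}$ is the Euclidean norm. An \emph{oracle} is a random vector field $g$ with $\E[g(x)]=\nabla F(x)$ for all $x$, for instance the gradient of a random function. At iteration $n$, an independent copy of $g$ is evaluated at $x_{n-1}$. We call the result $g_n$ and set $G_n=\nabla F(x_{n-1})$. Conditional expectation given the first $n-1$ iterations is written $\E_{n-1}$. The horizon is $N\ge2$, and $\tau$ is an independent uniform index in $\{0,\dots,N-1\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\subsection{Adaptive methods}\label{sec:methods}

We use the parametrization of \citet{defossez} with $\beta_1=0$. Given $\eps>0$, $1/2\le\beta_2\le1$ and $v_0=0$, the iterates are
\begin{equation}\label{eq:update}
v_{n,i}=\beta_2v_{n-1,i}+g_{n,i}^2,\qquad
u_{n,i}=\frac{g_{n,i}}{\sqrt{\eps+v_{n,i}}},\qquad
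x_n=x_{n-1}-\alpha_nu_n .
\end{equation}
Let $\Omega_n^2=\sum_{j=0}^{n-1}\beta_2^j$. Adagrad has $\beta_2=1$ and $\alpha_n=\alpha$. Adam has $\beta_2<1$ and $\alpha_n=\alpha\Omega_n$, which includes the usual correction of $v_n$.

\paragraph{Memory and effective step size.} To treat both methods at once, we define
\[
K=\min\Big\{N,\frac1{1-\beta_2}\Big\},\qquad
a=\begin{cases}\alpha/\sqrt N&\text{for Adagrad,}\\ \alpha&\text{for Adam,}\end{cases}
\qquad \eta=a\sqrt K .
\]
For $n\le N$ we have $K(1-e^{-n/K})\le\Omega_n^2\le K$. We also have $\Omega_{2k}^2\le2\Omega_k^2$. It follows that, for both methods and $n,k\le N$,
\begin{equation}\label{eq:steps}
a\Omega_n\le\alpha_n\le\eta,\qquad
\sum_{n=1}^N\frac{\alpha_n}{\Omega_n}\le2aN,\qquad
\alpha_n\le\sqrt2\,\alpha_k\ \text{ if } n\le2k,\qquad
\alpha_n\ge\frac\eta3\ \text{ if } n\ge\frac N4 .
\end{equation}

\subsection{Assumptions}\label{sec:assumptions}

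The first three assumptions are standard. The \emph{initial gap} satisfies $F(x_0)-\inf F\le\Delta$. The objective is \emph{smooth}, meaning that $\nabla F$ is $L$-Lipschitz. The \emph{stochastic gradients are bounded}: for some $R\ge\sqrt\eps$ and all $x$, $\norm{g(x)}_\infty\le R$ almost surely.

We describe \emph{sparsity} by feature frequencies, as in \citet{duchi13}:
\begin{equation}\label{eq:sparse}
\P[g_i(x)\ne0]\le p_i\le 1\quad\text{for all $x$ and $i$},\qquad \sum_{i=1}^dp_i\le s\le d .
\end{equation}
This is no restriction when $s=d$. It implies $|\nabla_iF|\le p_iR$ everywhere.

For given hyper-parameters and given $N,d,s,L,R,\Delta$, we write $W$ for the supremum of $\E\norm{\nabla F(x_\tau)}^2$ over all problems satisfying these assumptions.

\section{Related work}\label{sec:related}

\citet{ward} analyzed scalar Adagrad on non-convex objectives by showing that the errors due to adaptivity sum to a logarithm. For the coordinate-wise methods, see \citet{zou} and \citet{defossez}. In our notation, Theorems 1 and 2 of the latter give, for Adagrad and for Adam with $\beta_2\le1-1/N$,
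\begin{equation}\label{eq:old}
W\lesssim\frac{R\Delta}{aN}+\ell\Big(aLRd+\frac{R^2d}{\sqrt K}\Big),
\qquad\text{where}\quad \ell=6+\ln\Big(1+\frac{KR^2}\eps\Big).
\end{equation}
The last term accounts for the correlation between the numerator and the denominator of the update.

\citet{jiang} and \citet{liu} refined the analysis of Adagrad using coordinate-wise smoothness constants $L_i$ and noise levels $\sigma_i$. Their bounds involve $\sum_iL_i$ and $\sum_i\sigma_i$. Under our assumptions these sums can be of order $dL$ and $R\sqrt{sd}$, so the bounds still grow with $d$ at fixed $s$. \citet{jiang} also prove a lower bound. It has no counterpart of the correlation term, and they ask whether that term can be improved. \citet{zhou} exploit sparsity through the growth of cumulative gradients, with bounds that are polynomial in $d$ and $1/\eps$.

Better dependencies on $d$ are known in other regimes. \citet{li} obtain them for RMSProp started from an accumulator tied to the noise level, which acts as a large $\eps$. The dimension-free bound of \citet{guo} needs a momentum parameter close to one and is polynomial in $1/\eps$. We keep $\eps$ inside a logarithm, as in \eqref{eq:old}. In this regime we know of no earlier bound for \eqref{eq:update} that improves on $d/\sqrt N$ for dense gradients, or that is dimension-free under \eqref{eq:sparse}.

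\citet{reddi} showed that rare large gradients can make Adam move uphill, and our lower bounds use this mechanism. \citet{dereich} quantify the resulting bias on strongly convex problems. One-dimensional lower bounds for Adam under moment assumptions on the noise are given by \citet{kim} and \citet{jin}. Fitting an objective to the points that an algorithm will visit is a classical device, used for SGD by \citet{drori} and for Adagrad by \citet{jiang}. In our upper bound, badly biased iterations are paid for by nearby good ones. This idea is due to \citet{faw}, who used it for scalar Adagrad under affine variance.

\section{Main results}\label{sec:main}

All our bounds are expressed with $\ell$ from \eqref{eq:old} and the two quantities
\[
\cE_1=aLRd+R^{5/3}\Big(\frac{aLs^2d}{K}\Big)^{1/3}+\frac{R^2\sqrt{sd}}{K},
\qquad
\cE_2=sR^{5/3}(aL)^{1/3}+\frac{sR^2}{\sqrt K}.
\]

\subsection{Convergence bounds}

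The theorems apply to both methods of Section~\ref{sec:methods}, under the assumptions of Section~\ref{sec:assumptions}.

\paragraph{Upper bounds}

\begin{theorem}[Convergence in dimension $d$]\label{thm:dim}
For every $\alpha>0$,
\[
\E\norm{\nabla F(x_\tau)}^2\lesssim\frac{R\Delta}{aN}+\ell^{3/2}\,\cE_1 .
\]
\end{theorem}

\begin{theorem}[Dimension-free convergence]\label{thm:free}
For every $\alpha>0$,
\[
\E\norm{\nabla F(x_\tau)}^2\le\frac{4R\Delta}{aN}
+16\,\ell\sum_{i=1}^d\Big(\min\big\{aLR,\ R^2p_i^{3/2}\big\}+\frac{R^2p_i}{\sqrt K}\Big)
\le\frac{4R\Delta}{aN}+16\,\ell\,\cE_2 .
\]
\end{theorem}

\paragraph{Lower bounds}

\begin{theorem}[The better of the two bounds is attained]\label{thm:lower}
There is an absolute constant $N_0$ such that the following holds when $N\ge N_0$, $4\le s\le d$ and $\eps\le R^2/N^2$. For every $\alpha>0$,
\begin{equation}\label{eq:lower1}
W\gtrsim\min\Big\{sR^2,\ L\Delta,\ \frac{R\Delta}{aN}\Big\}.
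\end{equation}
If moreover $R/N\le aL\le R$, then, even when $\Delta=0$,
\begin{equation}\label{eq:lower2}
W\gtrsim\max\Big\{\frac KN,\ \frac1{\ln^2N}\Big\}^2\min\{\cE_1,\cE_2\}.
\end{equation}
\end{theorem}

We always have $\norm{\nabla F}^2\le sR^2$. Under the conditions of \eqref{eq:lower2}, the three theorems thus show that, up to powers of $\ell$,
\[
W\quad\text{is of order}\quad\min\Big\{sR^2,\ \frac{R\Delta}{aN}+\min\{\cE_1,\cE_2\}\Big\}.
\]
Step sizes outside the stated range give no useful guarantee. If $aL<R/N$, then \eqref{eq:lower1} gives $W\gtrsim\min\{sR^2,L\Delta\}$. If $aL>R$, we apply \eqref{eq:lower2} with the smaller smoothness constant $R/a$ and get $W\gtrsim sR^2/\ln^4N$.

\subsection{Analysis of the bounds}

\paragraph{Cost of a rare coordinate.} In \eqref{eq:old}, each coordinate costs at least $aLR$. Theorem~\ref{thm:free} caps this charge at $R^2p_i^{3/2}$. The cap takes effect below the frequency $(aL/R)^{2/3}$, and at most $s(R/(aL))^{2/3}$ coordinates are more frequent than that. For Adagrad with fixed $\alpha$ the threshold is of order $N^{-1/3}$. A feature can thus be observed almost $N^{2/3}$ times and still cost less than a dense one. With $\alpha$ and $s$ fixed and $d$ unrestricted, the worst-case rate of Adagrad is $N^{-1/6}$ up to logarithms.

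\paragraph{Cost of a dense coordinate.} For $s=d$ and Adam with $\beta_2\le1-1/N$,
\[
\cE_1=d\Big(\alpha LR+R^{5/3}\big(\alpha L(1-\beta_2)\big)^{1/3}+R^2(1-\beta_2)\Big).
\]
The last two terms replace $R^2\sqrt{1-\beta_2}$ in \eqref{eq:old}. The two bounds have the same order when $\alpha L\ge R\sqrt{1-\beta_2}$, and ours is smaller otherwise. In particular, the error that remains for small steps is linear in $1-\beta_2$, up to logarithms.

The reason is that the bias can do much harm only when the gradient is large while $v_n$ is still small. A gradient that has been large for some time has already produced enough descent to pay for the bias. A gradient that has just become large requires the iterate to have moved, which is limited by $\alpha L$.

\paragraph{Scope of the lower bounds.} The hard instances depend on the hyper-parameters, and the law of their noise is discontinuous in $x$. They concern the random iterate $x_\tau$, not the best iterate. For $s=d$ their oracles are gradients of random functions, as required by \citet{defossez}, see Section~\ref{app:functions}. For $s<d$ we only construct them as vector fields.

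\subsection{Tuned Adam and Adagrad pay $d^{3/4}$}

\begin{corollary}[Optimal tuning]\label{cor:tuned}
Let $L=R=\Delta=1$, $N\ge N_0$, $4\le s\le d$ and $\eps\le N^{-2}$. The following hold up to powers of $\ell$, whenever the stated rate is at most $1$.
\begin{enumerate}
\item The infimum of $W$ over $\alpha>0$ and $\beta_2\in[1/2,1]$ is given by \eqref{eq:headline}. It is achieved by Adagrad, and by Adam with $\beta_2=1-1/N$.
\item For $s=d$ and a given $\beta_2$, the infimum of $W$ over $\alpha$ is $d^{3/4}(NK)^{-1/4}+d/K$.
\end{enumerate}
\end{corollary}

\begin{proof}
By the theorems and the remark on extreme step sizes, it suffices to minimize $1/(aN)+\min\{\cE_1,\cE_2\}$. Balancing the decreasing term against the increasing ones gives
\[
\inf_a\Big(\frac1{aN}+\cE_1\Big)\asymp\sqrt{\frac dN}+\Big(\frac{s^2d}{NK}\Big)^{1/4}+\frac{\sqrt{sd}}K,
\qquad
\inf_a\Big(\frac1{aN}+\cE_2\Big)\asymp\frac{s^{3/4}}{N^{1/4}}+\frac s{\sqrt K}.
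\]
Both are smallest at $K=N$. If \eqref{eq:headline} is at most $1$ then $s\le N$, so at $K=N$ the last term of each expression is dominated by the first. This proves the first claim. For the second, note that $\cE_1\le2\cE_2$ when $s=d$ and $a\le1$, and that $\sqrt{d/N}\le d^{3/4}(NK)^{-1/4}$.
\end{proof}

For dense problems, Adagrad should use $\alpha\asymp d^{-3/4}$, and its rate is then $d^{3/4}/\sqrt N$. For comparison, $\E\norm{g}^2\le s$, so SGD achieves $\sqrt{s/N}$ \citep{ghadimi}. \citet{defossez} found that their upper bound is optimized by $\beta_2=1-1/N$. The second claim shows that this is a property of the algorithm: a memory $K=N^b$ with $b<1$ loses a power of $N$ for every step size.

\paragraph{The $\ell_1$ norm.} For $s=d$, the Cauchy--Schwarz inequality turns our rate into $d^{7/8}/N^{1/4}$ for $\E\norm{\nabla F(x_\tau)}_1$. This is also tight, since our lower bounds hold with constant probability and are carried by order $d$ equal partial derivatives. The corresponding upper and lower bounds of \citet{jiang} scale as $d$ and $d^{3/4}$. For bounded gradients, the term they ask about can therefore be improved, but it cannot be deleted.

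\section{Proofs of the upper bounds}\label{sec:proofs}

We drop the index $i$ when working on a single coordinate. Define
\[
b_n=\eps+\beta_2v_{n-1},\qquad D_n=\frac{\alpha_n}{\sqrt{b_n}},\qquad
\theta_n=\E_{n-1}[u_n^2],\qquad \delta_n=\alpha_nG_n\E_{n-1}[u_n].
\]
These are all known before iteration $n$. Since $|u_n|\le1$ and $u_n=0$ when $g_n=0$,
\begin{equation}\label{eq:theta}
\theta_n\le p,\qquad \E_{n-1}|u_n|\le\sqrt{p\theta_n}.
\end{equation}
We have $b_n\le R^2\Omega_n^2$, $b_n\ge\beta_2^{n-k}b_k$ for $k\le n$, and $\beta_2^K\ge1/4$. With \eqref{eq:steps}, this gives
\begin{equation}\label{eq:D}
D_n\ge\frac aR,\qquad\qquad D_n\le3D_k\quad\text{if } \max\{n/2,\ n-K\}\le k\le n .
\end{equation}
All sums over iterations are restricted to $\{1,\dots,N\}$, and we set $\Lambda=\ell N/K$.

\subsection{Technical lemmas}

The first lemma is the logarithmic estimate of \citet{ward} and \citet{defossez}, applied to intervals.

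\begin{lemma}[sum of squared updates]\label{lem:sum}
Almost surely, $\sum_{n=1}^Nu_n^2\le\Lambda$, and $\sum_{n\in I}u_n^2\le\ell$ for every interval $I$ of at most $3K$ iterations.
\end{lemma}

\begin{proof}
Since $b_n\ge\beta_2(\eps+v_{n-1})$ and $-\ln\beta_2\le2/K$,
\[
u_n^2=1-\frac{b_n}{\eps+v_n}\le\ln\frac{\eps+v_n}{b_n}\le\ln\frac{\eps+v_n}{\eps+v_{n-1}}+\frac2K .
\]
Sum this inequality and use $0\le v_n\le KR^2$.
\end{proof}

We call iteration $n$ \emph{good} for the coordinate if $|G_n|\ge2R\theta_n$, and \emph{bad} otherwise.

\begin{lemma}[bias of one update]\label{lem:step}
We always have $\delta_n\ge D_n(G_n^2-R\theta_n|G_n|)$. In particular $\delta_n\ge D_nG_n^2/2$ if $n$ is good. If $n$ is bad, then
\begin{equation}\label{eq:bad}
\delta_n\ge\frac a{4R}G_n^2-2\eta|G_n|\sqrt{p\theta_n}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\alpha_nu_n=D_ng_n\sqrt{1-u_n^2}$ and $0\le1-\sqrt{1-u_n^2}\le u_n^2$. Hence
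\[
\big|\alpha_n\E_{n-1}[u_n]-D_nG_n\big|\le D_nR\theta_n,
\]
which gives the first two claims. By \eqref{eq:theta}, $\delta_n\ge-\eta|G_n|\sqrt{p\theta_n}$. If $n$ is bad, we also have $aG_n^2/(4R)\le a\theta_n|G_n|/2\le\eta|G_n|\sqrt{p\theta_n}$, and \eqref{eq:bad} follows.
\end{proof}

The next lemma is the main step. It shows that the error in \eqref{eq:bad} only has to be paid when $G_n$ is small. Fix an integer $1\le T\le K$ and define
\[
\Theta_n=\sum_{|j-n|\le T}\theta_j,\qquad
\omega_n^2=\begin{cases}G_n^2&\text{if }n\le2T,\\[2pt]
\frac1T\sum_{k=n-T}^{n-1}(G_k-G_n)^2&\text{if }n>2T,\end{cases}
\qquad Z_n=4\omega_n+\frac{96R\Theta_n}T .
\]

\begin{lemma}[a persistent gradient pays for its own bias]\label{lem:charge}
Almost surely,
\[
\sum_{n=1}^N\delta_n\ge\frac a{4R}\sum_{n=1}^NG_n^2-2\eta\sum_{n=1}^NZ_n\sqrt{p\theta_n}.
\]
\end{lemma}

\begin{proof}
The argument is pathwise. Bad iterations with $|G_n|\le Z_n$ are handled by \eqref{eq:bad}. Let $\mathcal B$ be the set of the remaining bad iterations. By Lemma~\ref{lem:step} and $D_n\ge a/R$, it is enough to prove
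\begin{equation}\label{eq:charge}
\sum_{n\in\mathcal B}D_nR\theta_n|G_n|\le\frac14\sum_{k\text{ good}}D_kG_k^2 .
\end{equation}

Take $n\in\mathcal B$. Then $|G_n|>Z_n$, so $n>2T$. Also $\Theta_n\ge\theta_n>0$. Consider the $T$ indices $k\in[n-T,n-1]$. At most $4T\omega_n^2/G_n^2\le T/4$ of them satisfy $|G_k-G_n|>|G_n|/2$. At most $4R\Theta_n/|G_n|\le T/4$ of them satisfy $2R\theta_k>|G_n|/2$. The others, at least $T/2$ in number, are good and satisfy $|G_k|\ge|G_n|/2$. By \eqref{eq:D},
\[
S_n:=\sum_{\substack{n-T\le k<n\\ k\text{ good}}}D_kG_k^2\ge\frac{TD_nG_n^2}{24}.
\]
Using $|G_n|>96R\Theta_n/T$, we obtain
\[
D_nR\theta_n|G_n|\le\frac{24R\theta_n}{T|G_n|}S_n\le\frac{\theta_n}{4\Theta_n}S_n .
\]

Now sum over $n\in\mathcal B$. A good index $k$ appears in $S_n$ only if $k<n\le k+T$. For each such $n$ we have $\Theta_n\ge\sum_{k<j\le k+T}\theta_j$. The weights $\theta_n/\Theta_n$ attached to $k$ therefore sum to at most $1$, which proves \eqref{eq:charge}.
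\end{proof}

\begin{lemma}[size of the thresholds]\label{lem:thresholds}
We have
\[
\sum_{n,i}\E[\Theta_{n,i}^2]\le6\ell dT\Lambda,\qquad
\sum_{n,i}\E[\omega_{n,i}^2]\le8TL\big(\Delta+L\eta^2(d+2sT)\Lambda\big).
\]
\end{lemma}

\begin{proof}
Let $I$ be the window that defines $\Theta_n$. It contains at most $3T\le3K$ iterations. By the tower property and Lemma~\ref{lem:sum},
\[
\E[\Theta_n^2]\le2\sum_{j\in I}\E\Big[\theta_j\sum_{j'\in I,\,j'\ge j}\theta_{j'}\Big]
=2\sum_{j\in I}\E\Big[\theta_j\sum_{j'\in I,\,j'\ge j}u_{j'}^2\Big]\le2\ell\,\E[\Theta_n].
\]
Since $\sum_n\E[\Theta_n]\le3T\Lambda$ for each coordinate, the first claim follows.

For the second, take $1\le k\le n$ with $n-k\le2T$. Split $\sum_{t=k}^{n-1}|u_t|$ into the sum of the conditional means and a martingale. By \eqref{eq:theta}, the square of the first part is at most $2Tp\sum_t\theta_t$. The second part has second moment at most $\sum_t\E[\theta_t]$. Smoothness then gives
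\[
\E\norm{G_n-G_k}^2\le V_n:=2L^2\eta^2\sum_{i=1}^d(1+2Tp_i)\sum_{t=n-2T}^{n-1}\E[\theta_{t,i}].
\]
By Lemma~\ref{lem:sum}, $\sum_nV_n\le4TL^2\eta^2(d+2sT)\Lambda$. For $n>2T$ we get $\sum_i\E[\omega_{n,i}^2]\le V_n$. For $n\le2T$, we take $k=1$ and use $\norm{G_1}^2\le2L\Delta$ to get $\sum_i\E[\omega_{n,i}^2]\le4L\Delta+2V_n$. Summing over $n$ completes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:dim} and \ref{thm:free}}

Let $Q=\E\norm{\nabla F(x_\tau)}^2=\frac1N\sum_{n=1}^N\E\norm{G_n}^2$.

\paragraph{Bound in dimension $d$.} By smoothness,
\[
F(x_n)\le F(x_{n-1})-\alpha_nG_n^\top u_n+\frac{L\eta^2}{2}\norm{u_n}^2 .
\]
We sum over $n$, take expectations, and apply Lemmas~\ref{lem:sum} and \ref{lem:charge} to every coordinate:
\[
\frac{aN}{4R}Q\le\Delta+\frac{L\eta^2d\Lambda}2+2\eta\sum_{n,i}\E\big[Z_{n,i}\sqrt{p_i\theta_{n,i}}\big].
\]
We have $\sum_{n,i}p_i\E[\theta_{n,i}]\le s\Lambda$. By Cauchy--Schwarz and Lemma~\ref{lem:thresholds}, the last term is at most
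\[
8\sqrt{8L\eta^2sT\Lambda}\,\sqrt{\Delta+L\eta^2(d+2sT)\Lambda}+192\,\eta R\Lambda\sqrt{6\ell sd/T}.
\]
The first product is at most $\Delta+L\eta^2(d+130sT)\Lambda$. Substituting $\eta=a\sqrt K$ and $\Lambda=\ell N/K$ gives
\[
Q\lesssim\frac{R\Delta}{aN}+\ell^{3/2}\Big(aLRd+aLRsT+R^2\sqrt{\frac{sd}{KT}}\Big).
\]
Let $T_*$ be the positive real value of $T$ at which the last two terms are equal. Their common value is the second term of $\cE_1$. We take $T=\min\{\lceil T_*\rceil,\lfloor K\rfloor\}$. Rounding up adds at most $aLRs\le aLRd$, and truncating at $\lfloor K\rfloor$ adds at most $R^2\sqrt{2sd}/K$. This proves Theorem~\ref{thm:dim}.

\paragraph{Dimension-free bound.} Let $A$ be any set of coordinates. We first update the coordinates in $A$ and use smoothness. We then update the others and use $|\nabla_iF|\le p_iR$. This gives
\[
F(x_n)\le F(x_{n-1})-\alpha_nG_n^\top u_n+\frac{L\eta^2}2\sum_{i\in A}u_{n,i}^2+2\eta R\sum_{i\notin A}p_i|u_{n,i}| .
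\]
At a bad iteration, $|G_n|\sqrt{p\theta_n}\le2Rp\theta_n$. Lemma~\ref{lem:step} thus gives $\delta_n\ge aG_n^2/(4R)-4\eta Rp\theta_n$ at every iteration. By \eqref{eq:theta} and Cauchy--Schwarz, $\sum_n\E|u_{n,i}|\le\sqrt{p_iN\Lambda}$. Summing over $n$ and multiplying by $4R/(aN)$, we get
\[
Q\le\frac{4R\Delta}{aN}+\frac{16\ell R^2}{\sqrt K}\sum_ip_i+2\ell aLR|A|+8\sqrt\ell R^2\sum_{i\notin A}p_i^{3/2}.
\]
The choice $A=\{i:aL\le Rp_i^{3/2}\}$ gives the first inequality of Theorem~\ref{thm:free}. The second follows from $\min\{y,z\}\le y^{1/3}z^{2/3}$.

\section{Conclusion}

The cost of a coordinate in Adagrad and Adam depends on both its frequency and the step size. Accounting for the frequency gives convergence on sparse problems of arbitrary dimension. Accounting for the step size lowers the exponent of the dimension from $1$ to $3/4$ on dense problems. Our lower bounds leave only logarithmic room for improvement when $\eps$ is small. We have not treated heavy-ball momentum, which may change the exponents when $\beta_1$ tends to $1$ with $N$. We also do not know whether they improve when each sampled loss is smooth.

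\appendix
\numberwithin{equation}{section}
\section*{\Large Supplementary material}

\section*{Overview}

The hard problems behind \eqref{eq:lower2} start at a global minimizer and have two kinds of coordinates. \emph{Climbing coordinates} move uphill and raise the objective. \emph{Slow coordinates} have their step size kept small by noise. Once the objective has risen, the slow coordinates are given a slope, which they cannot descend in the remaining time.

There are three ways to climb, one for each term of $\cE_1$. A coordinate can jump between the flat points of a staircase. It can cross a short hill before the slope shows in its gradients. It can also ascend a ramp so gentle that the algorithm forgets the rare gradients that reveal it.

\section{Lower bounds}\label{app:lower}

\subsection{Setup and notations}\label{app:setup}

Throughout, $N$ exceeds a large absolute constant and $\eps\le R^2/N^2$. We first let the law of $g_n$ depend on the whole past. Lemma~\ref{lem:memory} removes this dependence.

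\paragraph{The landscape of a climbing coordinate.} Fix a frequency $p\in[1/K,1]$ and an integer $J$ with
\[
144\le J\le J_{\max}:=\max\{144,\lfloor pK/4\rfloor\}.
\]
Note that $pK/8\le J_{\max}\le144pK$. Define
\[
h=\frac\eta{6\sqrt J},\qquad w=Jh\ge2\eta,\qquad M=\lceil10^5K\ln^2N\rceil,\qquad
n_*=\max\Big\{1,\Big\lfloor\frac N{100M}\Big\rfloor\Big\},\qquad X=n_*w .
\]
Let $\varphi$ be the $1$-periodic function equal to $0$ on $[0,1/2]$ and to $1-|4t-3|$ for $t\in[1/2,1]$. Given a period $P$ and a slope $\Gamma>0$, define $\psi$ by
\[
\psi(0)=0,\qquad\psi'(x)=\Gamma\varphi(x/P)\,\mathbf 1_{[0,X]}(x).
\]
We consider three cases:
\begin{equation}\label{eq:cases}
\begin{array}{lll}
\text{staircase:}&P=h,&\Gamma\le pR/2,\\[2pt]
\text{hills:}&P=w,&\Gamma\le pR/(80J),\\[2pt]
\text{ramp:}&P=X,&\Gamma\le\min\{pR/(80J),\ n_*R/(4N)\}.
\end{array}
\end{equation}
In each case $X$ is a multiple of $P$. Hence $\psi\ge0$, $\psi'$ is $(4\Gamma/P)$-Lipschitz, and $\psi=\Gamma X/4$ on $[X,\infty)$.

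\paragraph{The gradients of a climbing coordinate.} The coordinate starts at $0$. We assume that at each iteration its partial derivative $G$ is determined by the past and satisfies
\begin{equation}\label{eq:G}
\psi'(x)/2\le G\le2\psi'(x),
\end{equation}
where $x$ is its current position. In particular $0\le G\le pR$. Each iteration is independently \emph{active} with probability $p$. At an inactive iteration the output is $0$, and the coordinate does not move. At an active iteration $n$, one of three rules is used.
\begin{itemize}
\item \emph{Push.} Let $\iota>0$ solve $\alpha_n\iota/\sqrt{b_n+\iota^2}=h$. Output $R$ with probability $(G/p+\iota)/(R+\iota)$. Otherwise output $-\iota$, which moves the coordinate to $x+h$.
\item \emph{Wait.} Output $R$ with probability $G/(pR)$, and $0$ otherwise.
\item \emph{Slide.} Output $G/p$.
\end{itemize}
Each rule has mean $G/p$, so the oracle is unbiased. An output $R$ from a push or a wait is called a \emph{hit}.

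The iterations after $\lceil N/4\rceil$ are divided into \emph{rounds} of length $2M$. A round begins with a \emph{climb} if, at its start, $x<X$ and
\[
\eps+v\le B_0:=\frac{R^2}{1600J}.
\]
During a climb, every active iteration is a push. The climb is \emph{complete}, and stops, once it has made $J$ moves of length $h$ or has brought the coordinate to $x\ge X$. It is abandoned at the first hit or at the middle of the round. Outside climbs, we slide if $\psi'(x)>\gamma:=R/(320M)$, and we wait otherwise. When $N<100M$, we make a single climb, starting after iteration $\lceil N/4\rceil$, with no deadline.

\subsection{Technical lemmas}

\begin{lemma}[a climbing coordinate reaches the top]\label{lem:climb}
In each case of \eqref{eq:cases}, all outputs lie in $[-R,R]$. There is an absolute constant $c_0>0$ such that, with probability at least $c_0$, $x_n\ge X$ for all $3N/4\le n\le N$.
\end{lemma}

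\begin{proof}
Up to iteration $\lceil N/4\rceil$ we have $x=0$, $G=0$ and $v=0$. Once $x\ge X$, we have $G=0$ and the coordinate no longer moves. It is thus enough to reach $X$ by time $3N/4$.

\medskip\noindent\textbf{One climb.} Consider a climb that starts with $\eps+v=B\le B_0$. By \eqref{eq:steps}, $h/\alpha_n\le1/(2\sqrt J)$. Each output $-\iota$ therefore multiplies $\eps+v$ by at most $(1-1/(4J))^{-1}$, and inactive iterations do not increase it. Thus $b_n+\iota^2\le4B/3$ at every push, and $\iota\le\sqrt{B/J}\le R$. This proves the bound on the outputs. It also shows that each push is a hit with probability at most
\begin{equation}\label{eq:hit}
\frac G{pR}+\frac{\sqrt{B/J}}R .
\end{equation}
For the hills and the ramp this is at most $1/(20J)$. For the staircase, until the first hit, we have $x\in h\mathbb Z$ and $G=0$, so the same bound holds.

\medskip\noindent\textbf{The case $N<100M$.} Here $X=w$ and one complete climb suffices. We may decide the hits with independent uniform variables. By \eqref{eq:hit}, the probability of success is then at least $\frac{19}{20}\P[\mathrm{Bin}(\lfloor N/3\rfloor,p)\ge J]$. Recall that $J\le\max\{144,pN/4\}$. If $pN$ exceeds a large constant, Chebyshev's inequality bounds this probability below. Otherwise $J$ is bounded, and we use $p\ge1/N$ and the Poisson limit.

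\medskip
From now on $N\ge100M$. Then $K=1/(1-\beta_2)$ and $\beta_2^M\le N^{-3}$. Call a half-round \emph{regular} if it has between $pM/2$ and $2pM$ active iterations. This fails with probability at most $4/(pM)\le1/24$. Note that $pM/2\ge J$.

\medskip\noindent\textbf{The staircase.} Until the first hit, all outputs outside climbs are zero. By induction, every round then starts with $\eps+v\le2\eps\le B_0$. Indeed, a climb leaves $v\le5\eps/3$, and the second half of the round multiplies $v$ by $\beta_2^M$. So every round begins with a climb until $X$ is reached.

By \eqref{eq:hit}, the probability of any hit is at most $(N/M)\sqrt{2J\eps}/R\le\sqrt{2J}/M\le1/4$. By Markov's inequality, with probability at least $3/4$, at least $n_*$ of the first $2n_*$ rounds have a regular first half. Hence $X$ is reached in time with probability at least $1/2$.

\medskip\noindent\textbf{The hills and the ramp.} We follow the \emph{cell index} $\lfloor x/w\rfloor$. Moves of length $h$ never lower it, and a complete climb raises it by one. A hit lowers it by at most one, since every step has length at most $\eta\le w/2$. Slides occur only for the hills. They start in the right half of a cell and so leave the index unchanged.

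Consider three consecutive rounds, conditionally on any past with $x<X$ at their start. The expected number of hits in these rounds is at most
\[
3\Big(\frac1{20}+2M\cdot\frac{2\gamma}R\Big)\le\frac14 .
\]
So with probability at least $1/2$ there is no hit and all six half-rounds are regular. We claim that on this event some climb is complete. Any climb that begins is complete, so we may assume that none begins in the first two rounds.

We first show that $\psi'(x)\le\gamma$ at some time no later than the end of the first round. For the ramp this is immediate, since $\Gamma\le R/(400M)\le\gamma$. For the hills, suppose it is false. Then $\Gamma>\gamma$, and the coordinate slides on a single hill throughout the round. During the second half of the round,
\[
\eps+v\le\eps+KR^2\beta_2^M+4pM\Big(\frac{2\Gamma}p\Big)^2\le\frac{17M\Gamma^2}p,
\]
because $\eps+KR^2\beta_2^M\le2R^2/N^2\le M\gamma^2$. By \eqref{eq:steps} and \eqref{eq:G}, each slide in this half moves the coordinate left by at least $\eta\psi'(x)/(25\Gamma\sqrt{pM})$.

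Let $z\in(0,1)$ be the relative position in the right half of the cell. This half has length $\eta\sqrt J/12$, and $\psi'(x)=2\Gamma\min\{z,1-z\}$ on it. So each slide lowers $z$ by at least $\kappa\min\{z,1-z\}$, where $\kappa=24/(25\sqrt{JpM})$. It therefore lowers $\ln(z/(1-z))$ by at least $\ln(1+\kappa)\ge1/(3\sqrt{JpM})$. There are at least $pM/2$ slides, so the total decrease is at least
\[
\frac16\sqrt{\frac{pM}J}\ge\frac1{72}\sqrt{\frac MK}>4\ln N .
\]
However, $\psi'(x)>\gamma$ and $\Gamma\le R$ force $|\ln(z/(1-z))|\le\ln(640M)\le2\ln N$. This is a contradiction.

Once $\psi'(x)\le\gamma$, the coordinate waits, and all its outputs are zero until the end of the second round. At that time $\eps+v\le2R^2/N^2\le B_0$. The third round thus begins with a climb, which proves the claim.

It follows that, as long as $x<X$, each group of three rounds raises the cell index by at least $1/2-1/4=1/4$ in conditional expectation. The index starts at $0$, never exceeds $n_*$, and is constant once $x\ge X$. Considering $8n_*$ groups, we get
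\[
n_*\ge\frac{8n_*}4\,\P[\,x<X\text{ after $8n_*$ groups}\,],
\]
so this probability is at most $1/2$. These groups end by iteration $\lceil N/4\rceil+48n_*M\le3N/4$.
\end{proof}

\begin{lemma}[one coordinate can store the history]\label{lem:memory}
Suppose $|\nabla_iF|\le p_iR$ everywhere. Suppose that, given the past, each $g_n$ has a finitely supported law with mean $\nabla F(x_{n-1})$, entries in $[-R,R]$, and frequencies at most $p_i$. After adding one coordinate of frequency $1$, on which $F$ does not depend, there is an oracle as in Section~\ref{sec:setup} under which the original coordinates of $x_0,\dots,x_N$ have the same joint law.
\end{lemma}

\begin{proof}
We build the finite tree of histories level by level. For each node and each possible value of $g_n$ there, the new coordinate receives $\pm r$ with a fair sign, for some $r\in(0,R]$. It then moves by $\mp\alpha_nr/\sqrt{b_n+r^2}$, which is strictly monotone in $r$. We can thus choose $r$ so that both resulting positions differ from all positions used so far.

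Distinct nodes now correspond to distinct points. At each such point we give $g(x)$ the law prescribed at its node. At any other point, we let $g_i(x)$ equal $\nabla_iF(x)/p_i$ with probability $p_i$, and $0$ otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Common part of the proof.} Assume $R/N\le aL\le R$ and set
\[
\lambda=\frac{aL}R,\qquad p=\max\Big\{\frac sd,\ \lambda^{2/3},\ \frac1K\Big\}\le1 .
\]
We use $d_1=\lfloor s/(4p)\rfloor\asymp s/p$ climbing coordinates $x_i$ of frequency $p$. We use $2d_2$ slow coordinates $y_j$ of frequency $1$, where $d_2=\lfloor s/4\rfloor\asymp s$. Together with the coordinate from Lemma~\ref{lem:memory}, this makes at most $d$ coordinates, with total frequency at most $s$. Any remaining coordinates are unused. All coordinates start at $0$.

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,1/2]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le4$. Define
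\[
H(x)=\sum_{i=1}^{d_1}\psi(x_i),\qquad Y=\sum_{j=1}^{2d_2}y_j,\qquad
F(x,y)=H(x)+\frac U8\,\chi\Big(\frac{H(x)}U\Big)\sin(\nu Y),
\]
where $U=c_0d_1\Gamma X/8$. For a small absolute constant $c_1\le c_0/2$, we require $4\Gamma/P\le c_1L$ and define $\nu>0$ by
\begin{equation}\label{eq:nu}
d_2U\nu^2=c_1\min\Big\{L,\ \frac R{aN},\ \frac{d_2R^2}U\Big\}.
\end{equation}

We check the assumptions. The second term of $F$ vanishes unless $H\ge U/2$, so $F\ge0=F(0)$ and the initial gap is zero. Next,
\[
\partial_{x_i}F=\psi'(x_i)\Big(1+\frac18\chi'(H/U)\sin(\nu Y)\Big),\qquad
\partial_{y_j}F=\frac{U\nu}8\chi(H/U)\cos(\nu Y).
\]
Thus \eqref{eq:G} holds and $|\partial_{y_j}F|\le U\nu/8\le R$. Since $H$ is non-negative and $c_1L$-smooth, $\norm{\nabla H}^2\le2c_1LU$ wherever $H\le U$. Almost everywhere, the $xx$, $xy$ and $yy$ blocks of the Hessian of $F$ then have norms at most
\[
\Big(\frac32+\frac{\|\chi''\|_\infty}4\Big)c_1L,\qquad
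\sqrt{c_1L\,d_2U\nu^2},\qquad \frac{d_2U\nu^2}4 .
\]
By \eqref{eq:nu}, $F$ is $L$-smooth if $c_1$ is small enough.

Let $G^y$ be the common partial derivative of the slow coordinates. With probability $|G^y|/R$, they all receive $R\,\mathrm{sign}(G^y)$. Otherwise they receive $\pm R(1,-1,\dots,1,-1)$ with a fair sign. This oracle is unbiased, and every slow coordinate has $v_n=R^2\Omega_n^2$. So $Y$ moves only in the first case, and then by at most $2d_2\alpha_n/\Omega_n$. By \eqref{eq:steps} and \eqref{eq:nu}, for all $n\le N$,
\[
\P[\nu|Y_n|>1]\le\nu\,\E|Y_n|\le\nu\cdot\frac{U\nu}{8R}\cdot4d_2aN\le\frac{c_0}4 .
\]

Now take $n\ge3N/4$. By Lemma~\ref{lem:climb}, the expected fraction of climbing coordinates in $[X,\infty)$ is at least $c_0$. With probability at least $c_0/2$ this fraction is at least $c_0/2$, and then $H\ge U$. So with probability at least $c_0/4$, we have both $\chi(H/U)=1$ and $\cos(\nu Y_n)\ge1/2$. On that event, every slow coordinate has a partial derivative of at least $U\nu/16$. Since $\P[\tau\ge3N/4]\ge1/5$, Lemma~\ref{lem:memory} gives
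\begin{equation}\label{eq:sink}
W\gtrsim d_2U^2\nu^2\asymp\min\Big\{LU,\ \frac{RU}{aN},\ sR^2\Big\}.
\end{equation}

Let $\varrho=n_*K/N$. Then $1\ge\varrho\gtrsim\max\{K/N,\ln^{-2}N\}$ and $X=\varrho aN\sqrt{J/K}/6$. Since $L\ge R/(aN)$, \eqref{eq:sink} becomes
\begin{equation}\label{eq:master}
W\gtrsim sR^2\min\Big\{1,\ \varrho\,\frac\Gamma{pR}\sqrt{\frac JK}\Big\}.
\end{equation}
In each case below, we take the largest $\Gamma$ allowed by \eqref{eq:cases} and by $4\Gamma/P\le c_1L$.

\paragraph{The staircase.} Take $J=J_{\max}\asymp pK$. Then $Lh\asymp\lambda R/\sqrt p$, and $\lambda R/\sqrt p\le pR$. Hence $\Gamma\asymp\lambda R/\sqrt p$, and \eqref{eq:master} gives
\begin{equation}\label{eq:term1}
W\gtrsim\varrho\,sR^2\,\frac\lambda p .
\end{equation}

\paragraph{The ramp.} Take $J=J_{\max}$ again. Then $LX\asymp\varrho\lambda NR\sqrt p\ge\varrho R/K$, $pR/J\asymp R/K$ and $n_*R/N=\varrho R/K$. Hence $\Gamma\asymp\varrho R/K$, and
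\begin{equation}\label{eq:term3}
W\gtrsim\varrho^2sR^2\,\frac1{K\sqrt p}.
\end{equation}

\paragraph{The hills.} Let $J_*=(p/(\lambda\sqrt K))^{2/3}$. If $1\le J_*\le pK$, we choose an admissible $J\asymp J_*$. Then $Lw\asymp\lambda R\sqrt{KJ}\asymp pR/J$, so $\Gamma\asymp pR/J$ and
\begin{equation}\label{eq:term2}
W\gtrsim\frac{\varrho\,sR^2}{\sqrt{J_*K}}=\varrho\,sR^2\Big(\frac\lambda{pK}\Big)^{1/3}.
\end{equation}
The other values of $J_*$ are already covered. If $J_*<1$ then $(\lambda/(pK))^{1/3}\le\lambda/p$. If $J_*>pK$ then $(\lambda/(pK))^{1/3}\le1/(K\sqrt p)$.

\paragraph{Combining the three cases.} From \eqref{eq:term1}, \eqref{eq:term3} and \eqref{eq:term2},
\[
W\gtrsim\varrho^2sR^2\,\Psi,\qquad\text{where}\quad
\Psi=\frac\lambda p+\Big(\frac\lambda{pK}\Big)^{1/3}+\frac1{K\sqrt p}.
\]
If $p=s/d$, then $sR^2\Psi=\cE_1$. Otherwise $p=\max\{\lambda^{2/3},1/K\}$, and the first or the last term of $\Psi$ equals $\sqrt p=\max\{\lambda^{1/3},K^{-1/2}\}$. In that case $sR^2\Psi\ge\cE_2/2$. This proves \eqref{eq:lower2}.

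\paragraph{The initial gap.} Let $a>0$ be arbitrary and $\Delta>0$. We keep only the slow coordinates and take $F=(U/8)\sin(\nu Y)$, with $U=\Delta$ and $\nu$ given by \eqref{eq:nu}. This function is $L$-smooth and its initial gap is $\Delta/8$. The estimate on $Y_n$ is unchanged, so \eqref{eq:sink} holds with $U=\Delta$. This proves \eqref{eq:lower1}. \qed

\subsection{Dense oracles as gradients of random functions}\label{app:functions}

In each construction, the first $N$ iterates lie in a finite set $S$. Let $\phi$ be a smooth function with values in $[0,1]$, equal to $1$ near the origin, whose translates by the points of $S$ have disjoint compact supports. For $\varsigma>0$, define
\[
f(x)=F(x)+\sum_{z\in S}\phi(x-z)\sum_{i=1}^d\big(g_i(z)-\nabla_iF(z)\big)\,\varsigma\sin\Big(\frac{x_i-z_i}\varsigma\Big).
\]
Then $\E[\nabla f]=\nabla F$ everywhere, and $\nabla f=g$ on $S$. For $\varsigma$ small enough, $\norm{\nabla f}_\infty\le4R$ everywhere. For $s=d$, Theorem~\ref{thm:lower} therefore also holds for gradients of random functions, after changing $R$ by a constant factor.

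\end{document}
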